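# First passage time distribution for a Poisson-driven neuron with a one-impulse excitatory feedback line: any threshold and any delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider neurons that sum identical excitatory impulses with a nonnegative, nonincreasing decay function and reset after firing. The input is a Poisson stream of intensity $\lambda$. Output spikes return to the input through a line that has delay $\Delta$ and holds one impulse. Shchur and Vidybida found the stationary probability density function (PDF) $p(t)$ of interspike intervals (ISI) for threshold 2 and $\Delta<T_2$, where $T_2$ is the time within which two impulses are sure to trigger. We remove both restrictions.

For every threshold $n\ge2$ and every $\Delta>0$, we express $p(t)$ exactly through the PDF $p^0(t)$ and the linear response kernel of the neuron without feedback. For a fixed neuron and intensity, $p^0$ and $\partial p^0/\partial\lambda$ give $p$ with an error exponentially small in $\Delta$. For the leaky integrate-and-fire (LIF) model we calculate the kernel: through $p^0$ for $n=2$, and as a double Laplace transform for every $n$. Finally, in our class, which admits step decay functions, $p^0$ determines $p$ in a model-independent way if and only if $n=2$ and $\Delta\le T_2$.

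**Keywords.** spiking neuron; Poisson process; delayed excitatory feedback; interspike interval statistics; linear response

## 1. Introduction

Spike trains are usually described as random point processes. The Poisson process fits some peripheral activity [1], but it misses the regularity seen in parts of the cortex [2]. Delayed feedback is one possible source of such regularity, and a neuron that excites itself is the smallest system in which the effect can be calculated.

For the binding neuron with threshold 2, this calculation was made in [3]. Later papers sought relations, valid for a whole class of models, between the ISI PDF $p(t)$ with feedback and the PDF $p^0(t)$ without it. Instantaneous excitatory feedback was treated in [4]. Delayed fast inhibition was treated in [5] for Poisson input and in [6] for renewal input. An inhibitory impulse of that kind erases the stored excitation, so $p^0$ suffices at any threshold.

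An excitatory impulse is added to the stored excitation, and the outcome depends on when the earlier impulses arrived. Shchur and Vidybida [7] avoid this difficulty by taking threshold 2 and $\Delta<T_2$. The returning impulse then either triggers at once or finds the neuron at rest. Their relation [7, Eq. (18)] is the closest earlier result known to us.

Here we keep the input and the line of [7] and let the threshold and the delay be arbitrary. We obtain the following.

- An exact relation for the whole class, which uses the linear response of the neuron without feedback in addition to $p^0$ (Theorem 1). It contains the relation of [7] as a special case.
- A long-delay formula that needs only $p^0$ and its derivative in $\lambda$ (Theorem 2).
- The solution of the LIF model at any delay, in the time domain for threshold 2 and in Laplace transforms for all thresholds (Theorem 3).
- Outside the range $n=2$, $\Delta\le T_2$, two neurons with step decay functions that have the same $p^0$ at every $\lambda$, but different firing rates under feedback (Theorem 4). Some information beyond $p^0$ is therefore unavoidable in Theorem 1.

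Several tools are borrowed. Conditioning on the state of the line follows [3, 5, 7]. The series for the distribution of that state appears in [6], under a smallness condition on $\Delta$ that we do not need. The link between adding a point to a Poisson process and perturbing its intensity is classical [8, Ch. 19]; see [9] for related identities for neurons. For the LIF model we use the method of steps, which Tuckwell [10] applied to this model without feedback.

## 2. Methods

### 2.1. Class of neuronal models

We impose the following conditions.

- **Cond1:** The input is a Poisson stream of intensity $\lambda>0$.
- **Cond2:** If impulses have arrived at times $t_j\le t$ since the last spike, the depolarization is $V(t)=h\sum_j y(t-t_j)$, where $h>0$.
- **Cond3:** The function $y:[0;\infty[\,\to[0;1]$ is nonincreasing, and $y(0)=y(0+)=1$.
- **Cond4:** The neuron fires as soon as $V>V_0$, where $V_0>h$. All stored impulses are then erased.

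The class contains the LIF model, $y(x)=e^{-x/\tau}$, and the perfect integrator, $y=1$. We do not require $y$ to be continuous, so the binding neuron, whose $y$ is a step function, is included as well.

The *threshold* $n\ge2$ and the time $T_n\in\,]0;\infty]$ are defined, as in [5], by

$$
(n-1)h\le V_0<nh,\qquad T_n=\sup\{x\ge0:\ h+(n-1)h\,y(x)>V_0\}. \tag{1}
$$

We write $\theta=V_0/h$.

Call a finite set of arrival times *silent* if it does not trigger a neuron that starts at rest. Shifts and subsets of silent sets are silent. Sets of fewer than $n$ points are silent, whereas $n$ points spanning less than $T_n$ are not. Hence a silent subset of $[0;t]$ has at most $(n-1)(\lfloor t/T_n\rfloor+1)$ points.

### 2.2. Type of feedback

- **Prop1:** An impulse needs time $\Delta>0$ to pass through the line.
- **Prop2:** The line holds at most one impulse. A spike enters it exactly when it is empty. In particular, a spike triggered by the returning impulse enters the line.
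- **Prop3:** The returning impulse acts on the neuron in the same way as an input impulse.

This is the line of [7] with no upper bound on $\Delta$.

### 2.3. Biological justification

Neurons can form synapses onto themselves [11]. The two restrictions of [7] are, however, severe. Threshold 2 means that one impulse supplies more than half of the depolarization needed for firing. For the LIF parameters used there ($\tau=20$ ms, $V_0=20$ mV, $h=11.2$ mV), the delay must also stay below about 4.8 ms. Weaker synapses and slower loops require the general case.

## 3. Results

### 3.1. PDF: general relation

#### 3.1.1. Response kernel of the neuron without feedback

Let $X$ be the ISI without feedback, and put $S^0(t)=\mathbb P(X>t)$. Denote by $v_k(t)$ the volume of the silent ordered $k$-tuples in $[0;t]$, with $v_0=1$. Then

$$
S^0(t)=e^{-\lambda t}\sum_k\lambda^k v_k(t), \tag{2}
$$

and the sum is finite. Fix a finite $T\in\,]0;T_n]$. On the event $X>t$, each of $\lfloor t/T\rfloor$ disjoint intervals of length $T$ holds fewer than $n$ impulses. Therefore

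$$
S^0(t)\le Ce^{-\beta t} \tag{3}
$$

with $\beta>0$. The constants can be chosen locally uniformly in $\lambda$.

For $s,r\ge0$, let $Q(s,r)$ be the probability that the point $0$, together with the Poisson points in $[-s;r]$, forms a silent set. This is again a finite sum,

$$
Q(s,r)=e^{-\lambda(s+r)}\sum_k\lambda^k v_k(s,r), \tag{4}
$$

where $v_k(s,r)$ is the volume of the ordered $k$-tuples in $[-s;r]$ that are silent together with $0$.

Lengthening the interval by $\epsilon$ adds a point with probability at most $\lambda\epsilon$. So $Q$ is Lipschitz, as well as nonincreasing, in each variable. We put $q(s,r)=-\partial_rQ(s,r)$.

Both $v_k(t,0)$ and $v_k(0,t)$ equal the volume of the gap vectors of silent $(k+1)$-point sets with span at most $t$. Integrating over the position of the last point gives $v_{k+1}(t)=\int_0^tv_k(x,0)\,dx$. Differentiating (2), we see that $X$ has a continuous density $p^0\le\lambda S^0$, and that

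$$
Q(t,0)=Q(0,t)=S^0(t)-p^0(t)/\lambda. \tag{5}
$$

In particular, $q(0,t)=p^0(t)+\lambda^{-1}dp^0/dt$. This is the PDF $p^{if}(t)$ for instantaneous feedback found in [4].

Define

$$
K(t,s)=\begin{cases}Q(s,t-s)-S^0(t),&s\le t,\\ 0,&s>t.\end{cases} \tag{6}
$$

To interpret $K$, let the input intensity at time $s$ after the spike be $\lambda+\epsilon\varphi(s)$, with $\varphi$ bounded. The survival probability becomes

$$
S^0_\epsilon(t)=e^{-\int_0^t(\lambda+\epsilon\varphi)}\sum_k\int\prod_{j=1}^k(\lambda+\epsilon\varphi(t_j))\,dt_1\dots dt_k ,
$$

where the integrals run over silent ordered tuples in $[0;t]$. Differentiate this finite sum at $\epsilon=0$. The exponential contributes $-S^0(t)\int_0^t\varphi$. The products contribute $\int_0^t\varphi(s)Q(s,t-s)\,ds$, where $s$ is the point whose factor is differentiated. Thus

$$
\frac{dS^0_\epsilon(t)}{d\epsilon}\Big|_{\epsilon=0}=\int_0^tK(t,s)\varphi(s)\,ds,
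\qquad
\partial_\lambda S^0(t)=\int_0^tK(t,s)\,ds. \tag{7}
$$

So $K$ is the linear response kernel of the neuron without feedback. It does not depend on $\Delta$.

#### 3.1.2. Conditional probability $p(t|s)$

Just after any spike, the line carries an impulse. Let $s\in\,]0;\Delta]$ be its *time-to-live*, that is, the time left until it reaches the neuron.

Once the line has emptied, it stays empty until the next spike. The next ISI is therefore the first firing time $X_s$ for the Poisson stream with one point added at $s$. If $X$ and $X_s$ are built from the same stream, then

$$
X_s=X\ \text{ when }X<s,\qquad s\le X_s\le X\ \text{ when }X\ge s. \tag{8}
$$

By shift invariance,

$$
\mathbb P(X_s>t)=S^0(t)+K(t,s). \tag{9}
$$

By (5), this function drops by $p^0(s)/\lambda$ at $t=s$. On either side of $s$ it is absolutely continuous. Let $\chi(x)=1$ for $x>0$ and $\chi(x)=0$ otherwise. Then

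$$
p(t|s)=\chi(s-t)\,p^0(t)+\frac{p^0(s)}{\lambda}\,\delta(t-s)+\chi(t-s)\,q(s,t-s). \tag{10}
$$

#### 3.1.3. Distribution of times-to-live $f(s)$

At each spike the neuron resets and the Poisson stream starts afresh. Successive times-to-live thus form a Markov chain. By (8) and Prop2, it moves from $s$ to $s-X$ if $X<s$, and to $\Delta$ otherwise.

Introduce the renewal density and the renewal function of the neuron without feedback:

$$
u=\sum_{k\ge1}(p^0)^{*k},\qquad U(x)=1+\int_0^xu(x')\,dx'. \tag{11}
$$

The series converges locally uniformly because $p^0\le\lambda$, and $u=p^0+u*p^0$. Consider the probability distribution

$$
f(s)=a\,[\delta(s-\Delta)+u(\Delta-s)],\qquad a=1/U(\Delta),\qquad 0<s\le\Delta. \tag{12}
$$

Integrals of $f$ up to $\Delta$ always include the whole atom.

Start the chain from $f$. After one step, the density at $s'<\Delta$ is

$$
a\,p^0(\Delta-s')+a\int_{s'}^\Delta u(\Delta-s)\,p^0(s-s')\,ds=a\,u(\Delta-s').
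$$

The remaining mass is at $\Delta$, so $f$ is stationary.

Now drive two copies of the chain with the same values of $X$. They merge no later than the first step at which $X\ge\Delta$. At each step this has probability $S^0(\Delta)\ge e^{-\lambda\Delta}>0$. Hence $f$ is the only stationary distribution. After $k$ steps from any initial state, the total variation distance to $f$ is at most $(1-S^0(\Delta))^k$.

#### 3.1.4. General relation for PDF $p(t)$

Averaging (9) and (10) over (12) completes the proof of the following statement.

**Theorem 1.** *Assume Cond1–4 and Prop1–3, with any $n\ge2$ and $\Delta>0$. From any initial time-to-live, the distribution of the $k$th ISI converges geometrically in total variation to*

$$
\begin{aligned}
p(t)={}&\frac{a\,p^0(\Delta)}{\lambda}\,\delta(t-\Delta)+a\int_0^{\min(t,\Delta)}u(\Delta-s)\,q(s,t-s)\,ds\\
&+a\begin{cases}p^0(t)\left[U(\Delta-t)+u(\Delta-t)/\lambda\right],&t<\Delta,\\ q(\Delta,t-\Delta),&t>\Delta.\end{cases}
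\end{aligned} \tag{13}
$$

*Equivalently, the stationary probability that an ISI exceeds $t$ is*

$$
S(t)=S^0(t)+\int_0^\Delta K(t,s)f(s)\,ds. \tag{14}
$$

Compare (14) with (7). The full effect of the feedback equals the first-order response to an increase of the input intensity by $f(s)$.

To calculate $p(t)$, one finds $u$ and $U$ from $p^0$, finds $Q$ from (4) or (7), and substitutes into (13). The weight of the $\delta$-peak, $p^0(\Delta)/(\lambda U(\Delta))$, needs only $p^0$, at every threshold and delay.

Suppose that $n=2$ and $s\le T_2$. A silent set containing $0$ then has no point in $]-s;0[$, so

$$
Q(s,r)=e^{-\lambda s}Q(0,r),\qquad q(s,r)=e^{-\lambda s}p^{if}(r). \tag{15}
$$

For $x\le T_2$ we also have $p^0(x)=\lambda^2xe^{-\lambda x}$ and $u(x)=\lambda(1-e^{-2\lambda x})/2$. For $\Delta<T_2$, these substitutions turn (13) into [7, Eq. (18)].

The kernel in (14) carries no redundant information. For fixed $t$, put $H(\Delta)=U(\Delta)(S(t)-S^0(t))$. Equation (14) reads $H=K(t,\cdot)+u*K(t,\cdot)$, whence $K(t,\cdot)=H-p^0*H$. Two neurons with the same $p^0$ therefore have the same $p$ at all delays if and only if they have the same $K$.

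### 3.2. Model-invariant initial segment of $p(t)$

Let $t<T_n$. A subset of $[0;t]$ is silent exactly when it has fewer than $n$ points. Hence $K(t,s)=-e^{-\lambda t}(\lambda t)^{n-1}/(n-1)!$ for all $s\le t$. For $t<\Delta$, the mass of $f$ on $]t;\Delta]$ is $U(\Delta-t)/U(\Delta)$. So (14) gives, for any $\Delta$,

$$
S(t)=e^{-\lambda t}\left[\sum_{k=0}^{n-2}\frac{(\lambda t)^k}{k!}+\chi(\Delta-t)\,\frac{U(\Delta-t)}{U(\Delta)}\,\frac{(\lambda t)^{n-1}}{(n-1)!}\right],\qquad t<T_n. \tag{16}
$$

Up to time $T_n$, the neuron without feedback fires at every $n$th impulse. Since $U(x)-1$ is its mean number of spikes in $]0;x]$,

$$
U(x)=e^{-\lambda x}\sum_{k\ge0}\left(1+\lfloor k/n\rfloor\right)\frac{(\lambda x)^k}{k!},\qquad x\le T_n. \tag{17}
$$

For $\Delta\le T_n$, the initial segment is thus explicit and independent of $y$. This extends [7, Eq. (19)] to every threshold.

### 3.3. Long delay

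Fix the neuron and $\lambda$. Let $W_m^0$ be the moments of $p^0$, and let a hat denote the Laplace transform.

We first recall a standard renewal estimate [12, Ch. VII], with a proof for our case. By (3) and $p^0\le\lambda S^0$, the function $\hat p^0(z)$ is analytic for $\operatorname{Re}z>-\beta$. In the strip $|\operatorname{Re}z|\le\beta/2$, it is square integrable on vertical lines and tends to zero uniformly as $|\operatorname{Im}z|\to\infty$. Moreover, $|\hat p^0(z)|<1$ for purely imaginary $z\ne0$.

Hence, for some $\epsilon\in\,]0;\beta/2[$, the only zero of $1-\hat p^0$ with $|\operatorname{Re}z|\le\epsilon$ is the simple zero $z=0$. The transform of $u-p^0$ is $(\hat p^0)^2/(1-\hat p^0)$, which is integrable on the lines $\operatorname{Re}z=\pm\epsilon$. Moving the inversion contour from the right line to the left one gives

$$
u(x)=1/W_1^0+O(e^{-\epsilon x}). \tag{18}
$$

Furthermore,

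$$
1+\int_0^\infty\Big(u(x)-\frac1{W_1^0}\Big)dx=\lim_{z\downarrow0}\Big(\frac1{1-\hat p^0(z)}-\frac1{W_1^0z}\Big)=\frac{W_2^0}{2(W_1^0)^2},
$$

and therefore

$$
W_1^0\,U(\Delta)=\Delta+\frac{W_2^0}{2W_1^0}+O(e^{-\epsilon\Delta}). \tag{19}
$$

Put $\gamma=\epsilon/2$, and for a signed measure $\nu$ define $\|\nu\|_\gamma=\int e^{\gamma t}|\nu|(dt)$. Let $\nu_s=p(\cdot|s)-p^0$. By (8),

$$
\|\nu_s\|_\gamma\le2\,\mathbb E\big[e^{\gamma X};X\ge s\big]\le2e^{-\gamma s}\,\mathbb Ee^{2\gamma X}, \tag{20}
$$

and the last expectation is finite by (3).

The integral $\int_0^\infty\nu_s\,ds$ is thus a finite signed measure. By (9) and (7), its mass on $]t;\infty[$ is $\partial_\lambda S^0(t)$. Derivatives in $t$ and $\lambda$ commute in the finite sum (2), so this measure has density $\partial_\lambda p^0$. Using (12), we obtain the identity

$$
p-p^0-\frac a{W_1^0}\partial_\lambda p^0=a\left[\nu_\Delta+\int_0^\Delta\Big(u(\Delta-s)-\frac1{W_1^0}\Big)\nu_s\,ds-\frac1{W_1^0}\int_\Delta^\infty\nu_s\,ds\right].
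$$

By (18) and (20), each term in the brackets has norm $O(e^{-\gamma\Delta})$. Substituting (19) proves the next result.

**Theorem 2.** *Under the assumptions of Theorem 1, there are $\gamma,C>0$, depending on the neuron and on $\lambda$, such that for all $\Delta>0$*

$$
\left\|\,p-p^0-\frac{\partial_\lambda p^0}{\Delta+W_2^0/(2W_1^0)}\right\|_\gamma\le Ce^{-\gamma\Delta}. \tag{21}
$$

### 3.4. The LIF model

In this section $y(x)=e^{-x/\tau}$, so the state of the neuron is just its voltage.

#### 3.4.1. Threshold 2

Let $1<\theta<2$. Define

$$
\sigma(t)=e^{\lambda t}\left(S^0(t)-p^0(t)/\lambda\right)\ \text{ for }t\ge0,\qquad\sigma(t)=1\ \text{ for }t<0. \tag{22}
$$

Let $V$ be the voltage produced by the Poisson stream alone. For $0\le x\le s$, consider the event

$$
A_x=\{X>s,\ V(s)\le(V_0-h)e^{-(s-x)/\tau}\}.
$$

An impulse in $]x;s]$ would give $V(s)\ge he^{-(s-x)/\tau}$. This is incompatible with $A_x$, because $h>V_0-h$. Hence

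$$
A_x=\{X>x,\ V(x)\le V_0-h,\ \text{no input in }]x;s]\},
$$

and (5) gives

$$
\mathbb P(A_x)=Q(x,0)\,e^{-\lambda(s-x)}=e^{-\lambda s}\sigma(x).
$$

The events $A_x$ increase with $x$, so $\sigma$ is nondecreasing.

The neuron stays silent through an added impulse at $s$ exactly on the event $A_s$. We have just found the distribution of $V(s)$ on that event. It has mass $e^{-\lambda s}$ at $0$, and mass $e^{-\lambda s}d\sigma(x)$ at $(V_0-h)e^{-(s-x)/\tau}$ for $0<x\le s$.

The added impulse raises the voltage to $V(s)+h$. Without further input, the voltage falls to $h$ after the time $\eta=\tau\ln(1+V(s)/h)$. Any input during that time triggers. By (5), the probability of staying silent for a further time $r\ge\eta$ is

$$
e^{-\lambda\eta}Q(0,r-\eta)=e^{-\lambda r}\sigma(r-\eta).
$$

The right-hand side is also correct for $r<\eta$. Averaging over $V(s)$ gives

$$
Q(s,r)=e^{-\lambda(s+r)}\left[\sigma(r)+\int_0^s\sigma\Big(r-\tau\ln\big(1+(\theta-1)e^{-(s-x)/\tau}\big)\Big)\,d\sigma(x)\right]. \tag{23}
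$$

#### 3.4.2. Any threshold

Just after an impulse that does not trigger, $\xi=V/h$ lies in $[1;\theta]$. For $z>0$ and bounded measurable $\phi$ on this interval, define

$$
(B_z\phi)(\xi)=\int_0^\infty\lambda e^{-(\lambda+z)t}\,\phi(1+\xi e^{-t/\tau})\,\mathbf 1\{1+\xi e^{-t/\tau}\le\theta\}\,dt .
$$

In the supremum norm, $\|B_z\|\le\lambda/(\lambda+z)<1$. So $R_z=\sum_{k\ge0}B_z^k=(I-B_z)^{-1}$ exists.

Consider the sets in (4) with $j$ points before $0$ and $k$ points after it. Multiply their contribution by $e^{-ws-zr}$, with $w>0$, and integrate over $s$ and $r$, taking the gaps as variables. The two empty end gaps give the factors $1/(\lambda+w)$ and $1/(\lambda+z)$. The first impulse produces $\xi=1$. Each of the next $j$ gaps gives $B_w$, and each of the following $k$ gaps gives $B_z$. Summing over $j$ and $k$,

$$
\hat Q(w,z)=\int_0^\infty\!\!\int_0^\infty e^{-ws-zr}Q(s,r)\,ds\,dr=\frac{(R_wR_z\mathbf 1)(1)}{(\lambda+w)(\lambda+z)}, \tag{24}
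$$

where $\mathbf 1$ is the constant function. In the same way, $Q(0,\cdot)$ has transform $(R_z\mathbf 1)(1)/(\lambda+z)$. Then (5) gives

$$
\hat S^0(z)=\frac1{\lambda+z}+\frac{\lambda\,(R_z\mathbf 1)(1)}{(\lambda+z)^2}. \tag{25}
$$

We now sum the series for $R_z$. Put $\alpha=\tau(\lambda+z)$, $e_z(\xi)=\xi^{-\alpha}$, and

$$
\ell_z(\phi)=\lambda\tau\int_1^\theta(x-1)^{\alpha-1}\phi(x)\,dx,\qquad
(N_z\phi)(\xi)=\lambda\tau\,\xi^{-\alpha}\int_{\min(\xi+1,\theta)}^\theta(x-1)^{\alpha-1}\phi(x)\,dx .
$$

The substitution $x=1+\xi e^{-t/\tau}$ shows that $B_z\phi=\ell_z(\phi)e_z-N_z\phi$.

By induction on $k\ge1$, the function $N_z^k\phi$ vanishes for $\xi\ge\theta-k$. Since $\theta<n$, we get $N_z^{n-1}=0$. Thus $M_z=(I+N_z)^{-1}$ exists, and

$$
(I-B_z)M_z\phi=\phi-\ell_z(M_z\phi)\,e_z .
$$

For $\phi=e_z$ the left-hand side is nonzero, because both operators are invertible. Hence $\ell_z(M_ze_z)\ne1$, and the same identity yields

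$$
R_z\phi=M_z\phi+\frac{\ell_z(M_z\phi)}{1-\ell_z(M_ze_z)}\,M_ze_z,\qquad M_z=\sum_{k=0}^{n-2}(-N_z)^k. \tag{26}
$$

Finally, by (9) and (12), $U(\Delta)\hat S(z)=\psi(\Delta)+(u*\psi)(\Delta)$, where

$$
\psi(s)=\int_0^se^{-zt}S^0(t)\,dt+e^{-zs}\int_0^\infty e^{-zr}Q(s,r)\,dr .
$$

Transform in $\Delta$ and use $1+\hat u(w)=1/(w\hat S^0(w))$. This gives

$$
\int_0^\infty e^{-w\Delta}\,U(\Delta)\hat S(z)\,d\Delta=\frac{\hat S^0(w+z)+w\,\hat Q(w+z,z)}{w^2\hat S^0(w)},\qquad \hat U(w)=\frac1{w^2\hat S^0(w)}. \tag{27}
$$

Both transformed functions are continuous in $\Delta$, so (27) determines them at every delay. We have proved the following.

**Theorem 3.** *Consider the LIF neuron under the assumptions of Theorem 1.*

*(a) For threshold 2 and any $\Delta>0$, the PDF $p(t)$ is expressed through $p^0$, $\lambda$, $\tau$ and $\theta$ by (13), (22) and (23).*

*(b) For any threshold $n$, the ISI distributions at all delays are determined by (24)–(27). These formulas consist of nested integrals of elementary functions, and the number of integrals depends only on $n$.*

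The density $p^0$ needed in (a) is calculated in [13].

### 3.5. Moments of PDF

By (3) and (8), all moments $W_m$ of $p$ are finite. Equation (14) gives

$$
W_m=W_m^0+m\int_0^\Delta ds\,f(s)\int_s^\infty t^{m-1}K(t,s)\,dt. \tag{28}
$$

By (7), $|\partial_\lambda S^0(t)|\le tS^0(t)$. So (3) allows us to differentiate $W_m^0$ in $\lambda$ under the integral sign. Theorem 2 then gives, for each fixed $m$ and any threshold,

$$
W_m=W_m^0+\frac{\partial_\lambda W_m^0}{\Delta+W_2^0/(2W_1^0)}+O(e^{-\gamma\Delta}). \tag{29}
$$

As a check, take the perfect integrator with threshold 2, for which $T_2=\infty$, $W_1^0=2/\lambda$ and $W_2^0=6/\lambda^2$. The main part of (29) is $\lambda W_1\approx(4\lambda\Delta+2)/(2\lambda\Delta+3)$. The exact value from [7, Eq. (21)] is

$$
\lambda W_1=\frac{4\lambda\Delta+2+2e^{-2\lambda\Delta}}{2\lambda\Delta+3+e^{-2\lambda\Delta}} ,
$$

and the difference is exponentially small, as it should be.

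### 3.6. When $p^0(t)$ is sufficient

For $n=2$ and $\Delta\le T_2$, Eqs. (13) and (15) express $p$ through $p^0$, $\lambda$ and $\Delta$. In every other case we construct two neurons, $A$ and $B$, with the same $p^0$ and different $p$.

Fix $n\ge2$ and finite $T,\Delta>0$. If $n=2$, assume $\Delta>T$. Put $\kappa=T$ for $n=2$ and $\kappa=0$ for $n\ge3$, so that $\kappa<\Delta$.

#### 3.6.1. The two neurons

Choose an irrational $\theta\in\,]n-1;n[$ and put $c=(\theta-1)/(n+1)$. An impulse triggers when the sum of $y$ over the ages of the earlier stored impulses exceeds $\theta-1=(n+1)c$.

Let $y_*$ equal $1$ on $[0;T[$ and $c$ on $[T;\infty[$. For $i=A,B$, let $y_i$ equal $1$ on $[0;T[$ and $c+\epsilon\zeta_i$ on $[T;\infty[$, where

$$
\zeta_A=\begin{cases}3&\text{on }[T;nT[,\\2&\text{on }[nT;D-\kappa[,\\1&\text{on }[D-\kappa;D[,\\ \frac32-3n&\text{on }[D;\infty[,\end{cases}
\qquad
\zeta_B=\begin{cases}3&\text{on }[T;\rho[,\\1&\text{on }[\rho;D[,\\ \frac32-3n&\text{on }[D;\infty[.\end{cases}
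$$

We take $D>(n+3)T+\Delta$ so large that

$$
\frac{(D-\Delta-(n+1)T)^n}{n!}>(nT)^{n-1}D. \tag{30}
$$

The number $\rho\in\,]T;D-T-\Delta[$ will be chosen in Sec. 3.6.2.

A sum of values of $y_*$ has the form $j+kc$ with integers $j,k\ge0$. Since $c$ is irrational, it equals $(n+1)c$ only for $j=0$, $k=n+1$. We can therefore choose $\epsilon>0$, depending only on $n$ and $\theta$, with two properties:

- Both $y_i$ satisfy Cond3.
- With at most $n+2$ stored impulses, $y_i$ and $y_*$ agree on whether a new impulse triggers, unless there are exactly $n+1$ stored impulses and all have age at least $T$.

Both neurons then have threshold $n$ and $T_n=T$. Their silent sets of at most $n+1$ points are those of $y_*$. Neither has a silent set of $n+3$ or more points.

It remains to examine sets $t_0<\dots<t_{n+1}$. Put $L=t_{n+1}-t_0$ and $b_j=t_{n+1}-t_j$ for $1\le j\le n$. Such a set is silent for neuron $i$ if and only if $\{t_0,\dots,t_n\}$ is silent for $y_*$, $b_n\ge T$, and

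$$
\zeta_i(L)+\sum_{j=1}^n\zeta_i(b_j)\le0.
$$

The left-hand side is positive if $L<D$, and it is at most $-3n$ if $b_1\ge D$. If $b_1<D\le L$, it equals $\frac32-\sum_j(3-\zeta_i(b_j))$. This is positive exactly when $b=(b_1,\dots,b_n)$ lies in

$$
E_A=\{b_2<nT,\ b_1<D-\kappa\}\qquad\text{or}\qquad E_B=\{b_1<\rho\},
$$

respectively.

Let $G$ be the family of $(n+2)$-point sets for which $L\ge D$, $b_n\ge T$, and $\{t_0,\dots,t_n\}$ is silent for $y_*$. The silent $(n+2)$-point sets of neuron $i$ form the family

$$
G\setminus F_i,\qquad F_i=G\cap\{b\in E_i\}. \tag{31}
$$

#### 3.6.2. The neurons without feedback

Let $\Gamma$ be the set of vectors $b_1>\dots>b_n\ge T$ for which $\{t_0,\dots,t_n\}$ is silent for $y_*$ when $t_1-t_0\ge T$. The exact value of $t_1-t_0$ is immaterial here, since $y_*$ is constant beyond $T$. We claim that

$$
F_i=\{L\ge D,\ b\in\Gamma\cap E_i\}. \tag{32}
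$$

Indeed, suppose that $L\ge D$ and $b\in E_i$. For $i=B$, and for $i=A$ with $n=2$, we have $t_1-t_0=L-b_1>T$. For $i=A$ with $n\ge3$, the impulse at $t_1$ cannot trigger, and $t_2-t_0>D-nT>T$. So $t_0$ contributes exactly $c$ at all later impulses. In every case, membership in $G$ is equivalent to $b\in\Gamma$.

Since $nc<\theta-1$, the set $\Gamma$ contains every $b$ with $b_n\ge T$ and $b_j-b_{j+1}\ge T$ for all $j<n$. The volume $\omega$ of $\Gamma\cap E_A$ is therefore positive. It is also at most $(nT)^{n-1}D$.

The volume of $\Gamma\cap E_B$ is continuous in $\rho$. It vanishes at $\rho=T$, and for $\rho\ge nT$ it is at least $(\rho-nT)^n/n!$. By (30), it equals $\omega$ for some $\rho\in\,]T;D-T-\Delta[$. We fix this $\rho$.

By (32), the members of $F_i$ lying in $[0;t]$ have volume $\omega(t-D)_+^2/2$ for both values of $i$, where $x_+=\max(x,0)$. Thus all the volumes $v_k(t)$ coincide for the two neurons. By (2), $p^0_A=p^0_B$ for every $\lambda$.

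#### 3.6.3. The neurons with feedback

Let $\Lambda_i(s,r)$ be the $(n+1)$-dimensional volume of the members of $F_i$ that lie in $[-s;r]$ and contain $0$. By (4) and (31),

$$
Q_B(s,r)-Q_A(s,r)=\lambda^{n+1}e^{-\lambda(s+r)}\left[\Lambda_A(s,r)-\Lambda_B(s,r)\right].
$$

Let $s\le\Delta$. Sets with $t_0=0$ contribute $\omega(r-D)_+$ to both volumes. Any other contributing set has $t_1-t_0\le\Delta$. This is impossible in $F_B$, where $t_1-t_0>D-\rho>\Delta$. Hence $Q_B(s,r)\ge Q_A(s,r)$.

For $s=\Delta$ and $r\ge D$, the inequality is strict. To see this, take $t_1=0$ and

$$
D-\Delta<b_1<D-\kappa,\qquad D<L<b_1+\Delta,
$$

$$
b_2<nT,\qquad b_n>T,\qquad b_j-b_{j+1}>T\quad(2\le j<n).
$$

These conditions define a nonempty open set, because $\kappa<\Delta$. They imply $b_1-b_2>T$, so that $b\in\Gamma\cap E_A$. They also give $t_0=b_1-L>-\Delta$ and $t_{n+1}=b_1<r$. Such sets therefore add positive volume to $\Lambda_A$.

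The two neurons share $p^0$ and hence $f$, which has a positive atom at $\Delta$. By (14), $S_B(t)\ge S_A(t)$ for all $t$, with strict inequality for $t\ge D+\Delta$. Integrating over $t$ proves the last result.

**Theorem 4.** *Let $0<T,\Delta<\infty$. Suppose that $n\ge3$, or that $n=2$ and $\Delta>T$. Then there are two neurons satisfying Cond1–4, with step decay functions, the same $h$ and $V_0$, threshold $n$ and $T_n=T$, such that for every $\lambda>0$:*

1. *their ISI densities without feedback coincide;*
2. *their stationary mean ISIs differ when they are given the line of Prop1–3 with delay $\Delta$.*

*Consequently, for given $n$, finite $T_n$ and $\Delta$, the density $p^0$ determines $p$ throughout the class if and only if $n=2$ and $\Delta\le T_2$.*

*Remark.* For continuous decay functions, the construction gives a weaker statement. Fix $\lambda$ and replace each jump of $y_A$ and $y_B$ by a linear ramp of width $1/k$. Almost surely, no two impulses are separated by exactly the age at which a jump occurs. So $X$, each $X_s$, and the spike times in $[0;\Delta]$ without feedback are unchanged for large $k$. The number of those spikes is bounded by the number of inputs. By dominated convergence, $p^0$, $f$ and $p$ converge in total variation. Thus there are pairs of continuous decay functions whose densities $p^0$ are arbitrarily close in $L^1$, while their distributions $p$ stay a fixed distance apart.

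## 4. Conclusions and Discussion

For Poisson input and a one-impulse excitatory line, the relation of [7] extends to every threshold and delay. The additional ingredient is the linear response kernel of the neuron without feedback, see (14). The kernel is not needed for the weight of the $\delta$-peak or for the initial segment (16). At long delays, $\partial_\lambda p^0$ replaces it up to an exponentially small error. For the LIF model it is given by (23) at threshold 2, and through the transform (24) at any threshold.

Theorem 4 explains why the excitatory result of [7] needed restrictions that the general inhibitory relation of [5] did not. The density $p^0$ records only the total volumes of silent input patterns. The effect of a returning excitatory impulse also depends on where the impulses lie within those patterns.

We have not decided whether two continuous decay functions can give exactly the same $p^0$ and different $p$. Renewal input and lines that hold several impulses are also outside our argument, because the time-to-live of one impulse then no longer describes the state after a spike.
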